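# Minimum-Bandwidth Classification on Similarity Graphs: Mean-Shift Limit and Sharp Label Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sampling-theoretic approach to semi-supervised learning prefers, among all class indicators that agree with the labels, the one of least bandwidth. The bandwidth estimate of a fixed indicator is known to converge to the supremum of the data density $p$ on its boundary, but this does not identify the minimizer. We determine the minimizer in the large sample limit. With few labels, it gives one class to each basin of attraction of the gradient flow of $p$, so it reproduces the mean-shift clusters. A general smooth class $S$ is learned at a sharp threshold of $\gamma_m\, m\, n\sigma \sup_{\partial S}|\partial_\nu \log p|$ random labels. Here $n$ is the sample size, $\sigma$ the kernel width, $m$ the order of the estimate, and $\gamma_m$ an explicit constant. Label complexity is thus governed by the slope of the log-density across the boundary, rather than by the height of the density.

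**Keywords:** graph signal processing, semi-supervised learning, label complexity, mean shift, asymptotics

## 1. Introduction

Graph-based semi-supervised learning (SSL) joins nearby data points by weighted edges and looks for the smoothest labeling that agrees with the known labels. The usual way to understand such a method is to draw the points from a density $p$ and let their number grow. For graph cuts, both the objective and its minimizers are understood in this limit [3, 4, 5].

Graph signal processing measures smoothness by bandwidth. Anis, El Gamal, Avestimehr and Ortega [1, 2] observed that bandlimited interpolation, when it is exact, returns the class indicator of least bandwidth. They proved that the order-$m$ bandwidth estimate of a fixed class $S$ converges to $\sup_{\partial S}p$. They read these facts as saying that the method finds a boundary on which the largest density is as small as possible, and that boundaries through denser regions need more labels.

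Two questions remain. First, which boundary is learned? The limit theorem treats one smooth set chosen in advance, while the classifier compares exponentially many labelings. The supremum also sees only the highest point of a boundary and leaves the rest undetermined. Second, how many labels does a given class need? This is posed as future work in [1].

We answer both questions for the binary labeling that minimizes the bandwidth estimate. With a fixed number of labels, and even with polynomially many, it converges to a union of basins of attraction of the modes of $p$. We give the rule that assigns a class to each basin. For a general smooth class we find the threshold number of random labels, including its constant. Unions of basins can be learned from a bounded number of labels, while a boundary that crosses the gradient flow needs more than $n\sigma$.

## 2. Graph-based learning

**Data model:** The density $p$ is smooth and positive on $\mathbb R^d$ and tends to $0$ at infinity. We write $V=\log p$. The data are the first $n$ terms of an i.i.d. sequence $X_1,X_2,\dots$ with density $p$.

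**Learning task:** The first $\ell\ge1$ points carry labels $y_j\in\{0,1\}$, and the others must be classified. With *random labels*, $y_j=1_S(X_j)$ for a Borel set $S$, and $\ell$ may depend on $n$. With *fixed labels*, $\ell$ is constant, and $X_1,\dots,X_\ell$ are replaced by given points with given labels.

**Graph model:** As in [1], $w_{ij}=K(X_i-X_j)$ for $i\neq j$, where $K$ is the centered Gaussian density with covariance $\sigma^2\mathbf I$. The Laplacian is $\mathbf L=(\mathbf D-\mathbf W)/n$, with $\mathbf D$ the degree matrix.

### 2.1 Cuts and Laplacian regularization

**Theorem 1** ([3], as stated in [1]). *If $\partial S$ is a hyperplane, $\sigma\to0$ and $n\sigma^{d+1}\to\infty$, then $\frac{\sqrt{2\pi}}{n\sigma}\mathbf 1_S^T\mathbf L\mathbf 1_S\to\int_{\partial S}p^2$ in probability.*

The corresponding results for minimizers [4, 5] use the positivity of the edge weights. For $m\ge2$, the off-diagonal entries of $\mathbf L^m$ have both signs. Powers of $\mathbf L$ have been analyzed for real-valued signals and fixed $m$ [6, 7]. Label rates for real-valued interpolation with $m=1$ are studied in [8].

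### 2.2 Mode seeking and watersheds

Mean shift groups together the points whose trajectories under $\dot x=\nabla V(x)$ end at the same local maximum, or *mode* [9, 10]. The *basin* of a mode is the open set of such points.

Craig, García Trillos and Slepčev [11] connect mean shift with spectral methods through a family of graph dynamics. On a fixed graph, minimum cuts become spanning-forest watersheds when the individual weights are raised to a high power [12, 13]. Our first result can be viewed as a large sample counterpart of that fact, for a power of the matrix.

### 2.3 Minimum-bandwidth classification

The order-$m$ bandwidth estimate of a signal is $\omega_m(\mathbf f)=(\mathbf f^T\mathbf L^m\mathbf f/\mathbf f^T\mathbf f)^{1/m}$.

**Theorem 2** ([1, 2]). *Let $p$ be Lipschitz and let $\partial S$ be smooth with radius of curvature bounded below. Suppose that $\sigma\to0$, $m\to\infty$, $m/n\to0$, $m\sigma^2\to0$, $\sigma^{1/m}\to1$ and $n\sigma^{md+1}/(mC_0^m)\to\infty$, where $C_0=2/(2\pi)^{d/2}$. Then $\omega_m(\mathbf 1_S)\to\sup_{\partial S}p$ in probability.*

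We encode the two classes by $\pm1$, so that they play the same role. Since $\omega_m(2\mathbf u-\mathbf 1)^m=4\mathbf u^T\mathbf L^m\mathbf u/n$, the *minimum-bandwidth classifier* is any solution of
$$
\text{minimize }\ \mathbf u^T\mathbf L^m\mathbf u\quad\text{over }\mathbf u\in\{0,1\}^n\text{ with }u_j=y_j\text{ for }j\le\ell. \tag{1}
$$
Our results concern (1), not the real-valued least-squares interpolant of [1].

To study (1), one must go beyond the orders allowed by Theorem 2. Take $d\ge2$ and fixed labels, and compare a minimizer with the labeling that is $0$ at every unlabeled point. Since $\omega_1\le\omega_m$, we get $4\mathbf u^T\mathbf L\mathbf u/n\le(4\ell/n)^{1/m}\|\mathbf L\|$. Under the conditions of Theorem 2 this is $O(\sigma^d)$ in probability, far below the order $\sigma$ that Theorem 1 gives for a genuine boundary.

## 3. Main results

Put $a(t)=(1-e^{-t^2/2})^m$ and
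$$
\gamma_m=\frac1\pi\int_0^\infty\frac{a(t)}{t^2}\,dt=\frac1{\sqrt{2\pi}}\sum_{r=1}^m(-1)^{r-1}\binom mr\sqrt r\ \sim\ \frac1{\pi\sqrt{2\log m}} .
$$
We assume the following as $n\to\infty$:

1. Neighborhood size: $n\sigma^{d+1}\ge1$.
2. Large order: $m/\log n\to\infty$.
3. Locality: $m^k\sigma\to0$ for every $k$.
4. Label budget: $\ell/N\to b\in[0,\infty)$, where $N=\gamma_m\,m\,n\sigma$.

Conditions 1–3 hold, for example, if $\sigma=n^{-\alpha}$ with $0<\alpha\le1/(d+1)$ and $m=\lceil(\log n)^r\rceil$ with $r>1$. Constant $\ell$ gives $b=0$.

Choose a solution $\mathbf u$ of (1) for each $n$. For $c\in\{0,1\}$, let $G_c$ be the set of points having a neighborhood in which, for all large $n$, **every** unlabeled data point receives class $c$. The sets $G_0$ and $G_1$ are open and disjoint. All almost sure statements below hold for all choices of minimizers at once.

For the first theorem, assume that $p$ has finitely many critical points, all nondegenerate. The basins then cover almost all of $\mathbb R^d$.

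Call fixed labels *generic* if two conditions hold. The critical points and labeled points all have different values of $p$. At each saddle with exactly one ascending direction, both ascending trajectories end at modes.

In the generic case we define a class $c(z)$ for each mode $z$. A component of $\{V>\tau\}$ is *seeded* if it contains a labeled point. Let $\tau(z)$ be the supremum of the levels at which the component of $z$ is seeded, and let $\mathcal C$ be the component of $\{V>\tau(z)\}$ containing $z$. Then $\mathcal C$ is not seeded, and by Morse theory one of two cases occurs.

- A labeled point $X_j$ lies on $\partial\mathcal C$. Set $c(z)=y_j$.
- $\mathcal C$ meets a seeded component $\mathcal C'$ at a saddle. The trajectory from that saddle into $\mathcal C'$ ends at a mode $z'$ with $\tau(z')>\tau(z)$. Set $c(z)=c(z')$.

**Theorem 3 (the learned boundary).** *Assume conditions 1–4 with $b=0$, and let $p$ be as above. Almost surely:*

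*(a) For generic fixed labels, the basin of each mode $z$ is contained in $G_{c(z)}$.*

*(b) For random labels with $\ell\to\infty$, the basin of each mode $z\notin\partial S$ is contained in $G_{1_S(z)}$.*

The second theorem needs no assumption on critical points. Let $\partial S$ be a smooth hypersurface, possibly unbounded, with $S$ on one side and its complement on the other. Let $\nu$ be the outer unit normal, and put
$$
\kappa(S)=\sup_{\partial S}|\nu\cdot\nabla\log p|\in[0,\infty].
$$
We say that $S$ is *learned* if $\operatorname{int}S\subset G_1$ and $\mathbb R^d\setminus\overline S\subset G_0$. By the law of large numbers, the fraction of misclassified points then tends to $0$.

**Theorem 4 (label complexity).** *Assume conditions 1–4, with random labels. Almost surely:*

*(a) If $b>\kappa(S)$, then $S$ is learned.*

*(b) If $b<\kappa(S)$, then $S$ is not learned. Moreover, unless $b$ lies in a countable set depending only on $p$ and $S$, there is a ball in which every unlabeled point is misclassified for all large $n$.*

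**Corollary 1.** *Let $p$ be as in Theorem 3, let $S$ be a union of basins, and take a constant number $\ell$ of random labels. For each mode $z$, let $\pi_z$ be the probability of a component of a set $\{V>\tau\}$ whose only critical point is $z$. With probability at least $1-\sum_z(1-\pi_z)^\ell$, the basin of every mode $z$ is contained in $G_{1_S(z)}$.*

**Corollary 2.** *Theorems 3 and 4 also hold, with $1/\sqrt{2\pi}$ in place of $\gamma_m$, for the minimum cut that respects the labels and has weights $w_{ij}(\mathbf D_{ii}\mathbf D_{jj})^{(m-1)/2}$. This cut is computable by one maximum flow.*

In words: *minimum-bandwidth classification returns unions of mean-shift clusters until the number of labels is of order $N$, and it learns $S$ at $\kappa(S)N$ labels.* This has two consequences.

1. When $\ell\ll N$, the learned boundary is made of gradient lines of $p$. Labels that disagree with the class of their basin are isolated and affect no nearby point.
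2. For this classifier, a boundary through a denser region need not require more labels (Section 4).

The threshold has a simple heuristic. A smooth candidate set $U$ has energy about $n\sigma\gamma_m\int_{\partial U}p^{m+1}+\ell\int_{U\triangle S}p^{m+1}$. Moving $\partial U$ off $\partial S$ changes the first term at rate $N(\nu\cdot\nabla V)p^{m+1}$ and the second at rate $\ell p^{m+1}$. This is a weighted form of the balance between perimeter and $L^1$ fidelity in [14]. The proof must cover arbitrary labelings, a kernel that changes sign, and regions holding an exponentially small share of the energy.

### 3.1 The kernel of $\mathbf L^m$

Constants $C$ do not depend on $n$, and $n$ is always large. We write $\varepsilon$ for any nonnegative sequence with $m^k\varepsilon\to0$ for all $k$. Both may change from line to line, so $m^C\varepsilon=\varepsilon$.

The conditions give $\sigma^{-d}\le n=e^{o(m)}$. Hence $\sigma^\delta$ and $n^Ce^{-\delta m}$ are of type $\varepsilon$ for each $\delta>0$. Put $\gamma=\gamma_m$ and $\beta=\ell/n\le Cm\sigma$. We use three lengths,
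$$
\eta=\sigma^{1+1/(2d)},\qquad \rho=\sigma m^3,\qquad R=\sqrt\sigma .
$$

Tile $\mathbb R^d$ by cubes of side $\eta$, of side $\sigma$, and of side $R$. Almost surely, the following hold for large $n$, uniformly over the cubes that meet any fixed compact set. Here $x$ is any point of the cube.

- **(E1)** An $\eta$-cube contains $np(x)\eta^d(1+O(\varepsilon))$ data points. The same is true of the unlabeled points alone.
- **(E2)** A $\sigma$-cube contains at most $Cmn\sigma^{d+1}$ labeled points.
- **(E3)** An $R$-cube contains $np(x)R^d(\beta+O(\varepsilon\sigma))$ labeled points.

Indeed, there are at most $Cn$ such cubes. By Bernstein's inequality and Borel–Cantelli, each count is eventually within $C(\sqrt{\mu\log n}+\log n)$ of its mean $\mu$. Now use $\log n\le m$, $n\eta^d\ge\sigma^{-1/2}$ and $\sigma nR^d\ge\sigma^{-d/2}$. We work on this event from now on.

For $0\le k\le m$, let $J_k$ have Fourier transform $1-(1-e^{-\sigma^2|\xi|^2/2})^k$. Then $J_0=0$ and $J_{k+1}=J_k+K-K*J_k$. The transform lies between $0$ and $ke^{-\sigma^2|\xi|^2/2}$. This and the binomial expansion give
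$$
|J_k|+\sigma|\nabla J_k|\le Cm\sigma^{-d},\qquad |J_k(h)|\le2^m\sigma^{-d}e^{-|h|^2/(2m\sigma^2)}. \tag{2}
$$
Put $J=J_m$, and let $\bar J$ be its one-dimensional marginal, with transform $1-a(\sigma\xi)$. Splitting at $|h|=\rho$ shows that
$$
\int|J(h)|\,(1+|h|/\sigma)^3e^{Cm|h|}\,dh\le m^C, \tag{3}
$$
and that the part $|h|>\rho$ contributes at most $e^{-m^3}$. The same holds for $\bar J$. Also $\int J=1$. Since $|t|=\frac1\pi\int_{\mathbb R}(1-\cos\xi t)\,\xi^{-2}d\xi$, every unit vector $e$ satisfies
$$
\tfrac12\int J(h)\,|h\cdot e|\,dh=\tfrac12\int\bar J(t)\,|t|\,dt=\sigma\gamma. \tag{4}
$$

**Lemma 1 (kernel).** *If $|X_i-X_j|>\rho$, then $|(\mathbf L^m)_{ij}|\le e^{-m^3}$. Uniformly for $X_j$ in a compact set and $i\ne j$,*
$$
-(\mathbf L^m)_{ij}=\tfrac1n\,p(X_j)^{m-1}\big(J(X_i-X_j)+O(\varepsilon\sigma^{-d})\big).
$$

*Proof.* Delete the entries of $\mathbf L$ that join points more than $\sigma m^2$ apart. This changes $\mathbf L$ by at most $\sigma^{-d}e^{-m^4/2}$ in norm. Both matrices have norm at most $2\sigma^{-d}\le e^m$, so their $m$-th powers differ by at most $e^{-m^3}$. The truncated power has range $\rho$, which proves the first claim. By (2), the second claim follows when $|X_i-X_j|>\rho$.

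For the other $i$, the same truncation lets us replace $\mathbf L$ by its principal submatrix $\mathbf M$ on the points within $2\rho$ of $X_j$. The cost is at most $2e^{-m^3}$.

Adding self-loops does not change $\mathbf L$. So $\mathbf M=\mathbf D'-\mathbf W'$, where $\mathbf W'=(K(X_i-X_l)/n)_{i,l}$ is positive semidefinite and $\mathbf D'$ is diagonal with entries $d_i=\frac1n\sum_{l\le n}K(X_i-X_l)$. By (E1) and (2), Riemann sums over $\eta$-cubes give $d_i=p(X_j)(1+O(\varepsilon))$ and
$$
\tfrac1n\sum_lK(X_i-X_l)J_k(X_l-X_j)=d_j\,(K*J_k)(X_i-X_j)+O(\varepsilon\sigma^{-d}).
$$
Let $\mathbf e_j$ be the $j$-th coordinate vector, and put $\mathbf f_k=d_j^k\mathbf e_j-\frac1nd_j^{k-1}(J_k(X_i-X_j))_i$. The recursion for $J_k$ gives
$$
\mathbf M\mathbf f_k=\mathbf f_{k+1}+\mathbf r_k,\qquad\|\mathbf r_k\|_\infty\le d_j^k\,\varepsilon/(n\sigma^d).
$$

Since $0\preceq\mathbf M\preceq\mathbf D'$, we have $\|\mathbf M^k\|_{2\to2}\le\|\mathbf D'\|^k\le2d_j^k$ for $k\le m$. The matrices have size $n'\le m^Cn\sigma^d$, and the entries of $\mathbf W'$ are at most $1/(n\sigma^d)$. By Cauchy–Schwarz,
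$$
\|\mathbf W'\mathbf M^k\|_{\infty\to\infty}\le 2d_j^k\,n'/(n\sigma^d)\le m^Cd_j^k.
$$
The identity $\mathbf M^k=\mathbf D'^k-\sum_{r<k}\mathbf D'^r\mathbf W'\mathbf M^{k-1-r}$ now gives $\|\mathbf M^k\|_{\infty\to\infty}\le m^Cd_j^k$. Hence the entries of
$$
\mathbf M^m\mathbf e_j-\mathbf f_m=\sum_{k<m}\mathbf M^{m-1-k}\mathbf r_k
$$
are at most $d_j^{m-1}\varepsilon/(n\sigma^d)$ in absolute value. Finally, $d_j^{m-1}=p(X_j)^{m-1}(1+O(\varepsilon))$. ∎

Put $T_{ij}=-(\mathbf L^m)_{ij}/n$. Since $\mathbf L\mathbf 1=0$, the energy of a binary vector is a signed cut:
$$
\tfrac1n\mathbf v^T\mathbf L^m\mathbf v=\tfrac12\sum_{i\ne j}T_{ij}|v_i-v_j|. \tag{5}
$$
To turn vectors into functions on a bounded region, split each $\eta$-cube into *cells* $I_i$ of equal volume, one for each of its points, and set $v=v_i$ on $I_i$. We do this either for all points or for the unlabeled points only. In both cases $|I_i|=(1+O(\varepsilon))/(np(X_i))$. So for $i\neq j$, $x\in I_i$, $x+h\in I_j$ and $|h|\le2\rho$,
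$$
T_{ij}=|I_i|\,|I_j|\,p(x)^{m+1}\big(J(h)+O(\varepsilon\sigma^{-d})\big). \tag{6}
$$

### 3.2 The energy of binary functions

Because $J$ changes sign, an oscillating transition between the classes might be cheaper than a sharp one. We rule this out with Rogosinski's theorem [15]:

*If $f=g\circ\varphi$, with $g$ analytic in the unit disc and $\varphi$ an analytic self-map of the disc fixing $0$, then the Taylor coefficients satisfy $\sum_{k=1}^M|f_k|^2\le\sum_{k=1}^M|g_k|^2$ for every $M$.*

A related concentration problem for sets of finite measure is studied in [16].

**Lemma 2 (a step is optimal).** *If $v:\mathbb R\to\{0,1\}$ is measurable and constant near each of $\pm\infty$, then*
$$
\mathcal E(v):=\tfrac12\iint\bar J(t'-t)\,|v(t')-v(t)|\,dt\,dt'\ \ge\ \sigma\gamma\,|v(+\infty)-v(-\infty)|.
$$

*Proof.* If the limits agree, Plancherel's theorem and $a\ge0$ give $\mathcal E(v)\ge0$.

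Otherwise, let $v_T$ be the $2T$-periodic function that equals $v$ on $[-T/2,T/2]$ and is symmetric about $T/2$. Let $s_T$ be the periodic indicator of one interval with the same mean $\mu\in(0,1)$. A binary $2T$-periodic function with Fourier coefficients $c_k$ has energy $4T\sum_{k\ge1}a(\sigma\pi k/T)|c_k|^2$ per period.

Let $f$ and $g$ be the series $\mu+2\sum_{k\ge1}c_k\zeta^k$ for $v_T$ and $s_T$. Their real parts are Poisson integrals, so both map the disc into the strip $0<\operatorname{Re}<1$. The function $g$ maps the disc conformally onto this strip, and $f(0)=g(0)$. So Rogosinski's theorem applies with $\varphi=g^{-1}\circ f$.

Both functions have $\sum_{k\ge1}|c_k|^2=\mu(1-\mu)/2$. Therefore every tail of this sum is at least as large for $v_T$ as for $s_T$. Since $a$ increases on $[0,\infty)$, the energy of $v_T$ is at least that of $s_T$. As $T\to\infty$, these energies tend to $2\mathcal E(v)$ and, by (4), to $2\sigma\gamma$. ∎

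Now let $u:\mathbb R^d\to\{0,1\}$ be Borel with bounded support. Let $\Psi>0$ be a weight such that $\log\Psi$ is $Cm$-Lipschitz. Define
$$
\Delta(h)=\int|u(x+h)-u(x)|\,\Psi(x)\,dx,\qquad P=\sup_{|h|\le\sigma}\Delta(h),\qquad E=\tfrac12\int J(h)\Delta(h)\,dh .
$$
The triangle inequality gives
$$
\Delta(h+h')\le\Delta(h)+e^{Cm|h|}\Delta(h'),\qquad\text{hence}\qquad\Delta(h)\le(1+|h|/\sigma)\,e^{Cm|h|}P. \tag{7}
$$

**Lemma 3 (lower bounds).** *Uniformly in $u$ and $\Psi$:*

*(a) $P\le CmE$.*

*(b) $E\ge(1-\varepsilon)\,\sigma\gamma\,\Delta(Re)/R$ for every unit vector $e$.*

*Proof.* We first give $\Delta$ an approximate spectral representation. Let $\chi$ be a fixed smooth bump, rescaled to be supported in $\{|x|\le R\}$ with $\int\chi^2=1$. Put $f_y(x)=\chi(x-y)(u(x)-u(y))$. By Plancherel's theorem there is a finite positive measure $\mu$ with
$$
\tilde\Delta(h):=\int\Psi(y)\,\|f_y(\cdot+h)-f_y\|_2^2\,dy=\int|e^{i\xi\cdot h}-1|^2\,d\mu(\xi).
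$$
Write $\chi_0=\chi(x-y)$ and $\chi_1=\chi(x+h-y)$. Since $u$ is binary, $(f_y(x+h)-f_y(x))^2$ differs from $\chi_0^2\,|u(x+h)-u(x)|$ by at most
$$
|u(x+h)-u(x)|\,|\chi_1^2-\chi_0^2|+|u(x)-u(y)|\,(\chi_1-\chi_0)^2 .
$$
Integrating against $\Psi(y)\,dx\,dy$ and using (7), we get
$$
\begin{aligned}
|\tilde\Delta(h)-\Delta(h)|&\le C\Big(mR+\frac{|h|}R\Big)e^{Cm|h|}\Delta(h)+\frac{C|h|^2}{R^2}\sup_{|h'|\le R+|h|}\Delta(h')\\
&\le\varepsilon\,(1+|h|/\sigma)^3e^{Cm|h|}P .
\end{aligned}\tag{8}
$$
Let $E_e=\frac12\int\bar J(t)\Delta(te)\,dt$. By (3) and (8),
$$
E=\int a(\sigma|\xi|)\,d\mu+O(\varepsilon P),\qquad E_e=\int a(\sigma\,\xi\cdot e)\,d\mu+O(\varepsilon P). \tag{9}
$$

(a) We use subadditivity to force a Fourier tail, an idea of Kindler and O'Donnell [17]. Let $|h|\le\sigma/m$ and $\lambda=|e^{i\xi\cdot h}-1|^2\in[0,4]$, so that $|e^{2i\xi\cdot h}-1|^2=4\lambda-\lambda^2$. By (7) and (8), $\tilde\Delta(2h)\le2\tilde\Delta(h)+\varepsilon P$. This says that
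$$
\int\lambda\,d\mu\le\int(\lambda^2-\lambda)\,d\mu+\varepsilon P .
$$
If $\lambda>1$, then $\sigma|\xi|>m$, and so $a(\sigma|\xi|)\ge1/2$. Hence $\lambda^2-\lambda\le24\,a(\sigma|\xi|)$ everywhere, and $\Delta(h)\le24E+\varepsilon P$. Applying (7) with $m$ steps gives $P\le48mE+\varepsilon P$, which proves (a).

(b) By (9) and the monotonicity of $a$, we have $E\ge E_e-\varepsilon P$. On a line parallel to $e$, take the grid $t_k=t_0+kR$ with $t_0$ uniform in $[0,R)$. Let $v_k$ equal $u$ on $[t_k,t_{k+1}]$, extended by its endpoint values. Lemma 2 gives
$$
\tfrac12\iint\bar J(t'-t)\sum_k\Psi(t_k)|v_k(t')-v_k(t)|\,dt\,dt'\ \ge\ \sigma\gamma\sum_k\Psi(t_k)|u(t_{k+1})-u(t_k)| .
$$
Average over $t_0$ and integrate over lines. The right side becomes $\sigma\gamma\Delta(Re)/R$.

On the left, compare the sum over $k$ with $\Psi(t)|u(t')-u(t)|$. If no grid point lies between $t$ and $t'$, they agree up to a factor $1+O(mR)$. Otherwise both are at most
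$$
Ce^{Cm|t'-t|}\sum_{t_k\text{ between }t,t'}\Psi(t_k)\big(|u(t)-u(t_k)|+|u(t')-u(t_k)|\big).
$$
For fixed $r=t'-t$, the averaged integral of this bound is at most $CR^{-1}e^{Cm|r|}\int_{-|r|}^{|r|}\Delta(se)\,ds$. By (3) and (7), the left side is therefore $E_e+O\big(m^C(R+\sigma/R)P\big)=E_e+O(\varepsilon P)$. Part (a) absorbs $\varepsilon P$ into $\varepsilon E$. ∎

### 3.3 Two principles for minimizers

The first principle decides the class near the modes.

**Lemma 4 (flooding).** *Let $U\subset\{V>\tau\}$ be open and connected, with $\partial U\cap\{V>\tau\}\subset G_c$. Suppose that all labeled points in $U$ have label $c$. Suppose also that $U$ meets $G_c$, or that a fixed compact subset of $U$ contains a labeled point for all large $n$. Then $U\subset G_c$.*

*Proof.* By symmetry take $c=0$. Note that $U$ is bounded. Let $v_i=u_i1_U(X_i)$. The vector $\mathbf u-\mathbf v$ respects the labels, so minimality gives
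$$
\mathbf v^T\mathbf L^m\mathbf v\le-2\,\mathbf v^T\mathbf L^m(\mathbf u-\mathbf v).
$$
Consider a nonzero term on the right with $v_i=1$ and $|X_i-X_j|\le\rho$. The point $X_i$ is unlabeled, has class $1$, and lies within $\rho$ of $\partial U$. For each $\tau'>\tau$, the compact set $\partial U\cap\{V\ge\tau'\}$ lies in $G_0$. So $V(X_i)\le\tau+o(1)$. Lemma 1 and $n=e^{o(m)}$ give $\mathbf v^T\mathbf L^m\mathbf v\le e^{m(\tau+o(1))}$.

View $\mathbf v$ as a function on the cells of all points. Take $\Psi=p^{m+1}$ on a ball containing $\overline U$ in its interior, and extend $\log\Psi$ to a $Cm$-Lipschitz function. By (5)–(7),
$$
\tfrac1n\mathbf v^T\mathbf L^m\mathbf v=E+O(\varepsilon P)+O(e^{-m^2}).
$$
Lemma 3(a) then gives $P\le e^{m(\tau+o(1))}$.

Let $\mathcal K\subset U$ be compact. If two data points of $\mathcal K$ within distance $\sigma/2$ had different classes, their cells would give $\int_{|h|\le\sigma}\Delta(h)\,dh\ge e^{m(\min_{\mathcal K}V-o(1))}$. This is impossible, since $\min_{\mathcal K}V>\tau$.

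The set $U$ is connected and every $\eta$-cube meeting it contains data. So $\mathbf u$ is eventually constant on the data in each compact subset of $U$. The last hypothesis makes this constant $0$. ∎

The second principle controls the shape of the boundary. Let $F=\mathbb R^d\setminus G_0$. This closed set consists of the subsequential limits of unlabeled points of class $1$.

Let $\Omega=\mathbb R^d\setminus\overline S$ for random labels, and $\Omega=\emptyset$ for fixed labels. All labels in $\Omega$ are $0$. Put $q=1$ on $\Omega$ and $q=-1$ elsewhere. Each statement below has a counterpart with the classes exchanged.

**Lemma 5 (maximum principle).** *Let $\psi$ be smooth, and suppose that its restriction to $F$ has a local maximum at $x_0\in F$. Then*
$$
|\nabla\psi(x_0)|+b\,q(x_0)\le|\nabla\psi(x_0)-\nabla V(x_0)| .
$$

*Proof.* **Localization.** Subtract $\psi(x_0)+|x-x_0|^2$ from $\psi$. Then $\psi(x_0)=0$, and $\psi<0$ on the rest of $F\cap B$ for a small closed ball $B$ about $x_0$. If $x_0\in\Omega$, take $B\subset\Omega$. Pass to a subsequence along which unlabeled points of class $1$ converge to $x_0$.

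Let $u$ be the function given by $\mathbf u$ on the cells of the unlabeled points, set to $0$ outside $B$. Let $\Psi=pe^{m\psi}$ near $B$, with $\log\Psi$ extended to a $Cm$-Lipschitz function. Put $A=\int u\Psi$. A single cell near $x_0$ gives $A\ge e^{-o(m)}$.

For each neighborhood of $x_0$ there is $\delta>0$ with the following property. For large $n$, we have $\psi\le-\delta$ at all unlabeled points of class $1$ that lie outside the neighborhood and within $R$ of $B$. It follows that the probability measures $u\Psi\,dx/A$ converge to the point mass at $x_0$.

It also follows that, in the sums and integrals below, the terms located within $3\rho$ of $\partial B$ total $O(n^Ce^{-\delta m})=O(\varepsilon\sigma A)$. By Lemma 1 and (2), so do the pairs more than $2\rho$ apart.

**First variation.** Put $\phi=\psi-V$, so that $p^{m+1}e^{m\phi}=\Psi$ near $B$. Let $\theta_i=e^{m\phi(X_i)}$ for unlabeled $X_i\in B$, and $\theta_i=0$ otherwise.

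Draw a threshold uniformly from $(0,\max_i\theta_i)$, and reset $u_i$ to $0$ whenever $\theta_i$ exceeds it. The new vector respects the labels, so its energy is no smaller. Taking expectations in (5) gives
$$
\sum_{i>\ell}u_i\theta_i\sum_{j\le\ell}(1-2y_j)T_{ij}\ \le\ \tfrac12\sum_{\substack{i,j>\ell\\ i\ne j}}T_{ij}\Big[u_iu_j|\theta_i-\theta_j|-|u_i-u_j|(u_i\theta_i+u_j\theta_j)\Big]. \tag{10}
$$

**The right side of (10).** Let $x\in I_i$ and $x+h\in I_j$, where $|h|\le2\rho$ and $x\in B$ is more than $3\rho$ from $\partial B$. Both $m\eta$ and $m^2\rho^2$ are $O(\varepsilon\sigma)$, and $m\rho=O(\varepsilon)$. Checking the four values of $(u_i,u_j)$ shows that the bracket equals
$$
e^{m\phi(x)}\Big[u(x)\big(m|h\cdot\nabla\phi(x)|+O(\varepsilon\sigma)\big)-|u(x+h)-u(x)|\big(1+O(\varepsilon)\big)\Big].
$$
This also holds for $i=j$, where the bracket is $0$. By (3), (4), (6) and (7), the right side of (10) is
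$$
\sigma\gamma m\int u\Psi|\nabla\phi|-E+O\big(\varepsilon(P+\sigma A)\big). \tag{11}
$$

**The left side of (10).** By Lemma 1 and (E2), it equals $\int u\Psi g+O(\varepsilon\sigma A)$, where
$$
g(x)=\frac1{np(x)}\sum_{j\le\ell}(1-2y_j)J(x-X_j),\qquad |g|\le m^C\sigma\ \text{ near }B .
$$
Let $Q$ be an $R$-cube meeting $B$, and write $g_Q$ and $u_Q$ for averages over $Q$.

By (E2), at most $m^Cn\sigma^2R^{d-1}=\varepsilon\sigma nR^d$ labeled points lie within $\rho$ of $\partial Q$. Each contributes $O(m^C/n)$ to $\int_Qg$. Every other labeled point in $Q$ contributes $(1-2y_j)(1+O(\varepsilon))/(np(X_j))$. The remaining ones contribute $O(e^{-m^2})$ in total. So (E3) gives
$$
g_Q\ge q(x_0)\beta-\varepsilon\sigma .
$$

We now replace $g$ by $g_Q$ on each cube. On $Q$, the weight $\Psi$ equals a constant $\Psi_Q$ up to a factor $1+O(\varepsilon)$. Also $\int_Qu(g-g_Q)=\int_Q(u-u_Q)(g-g_Q)$. The total error is therefore at most
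$$
\varepsilon\sigma A+m^C\sigma\sum_Q\Psi_Q\int_Q|u-u_Q|\ \le\ \varepsilon\sigma A+m^C\sigma\sup_{|h|\le\sqrt dR}\Delta(h)\ \le\ \varepsilon(\sigma A+P),
$$
by (7). So the left side of (10) is at least $q(x_0)\beta A-\varepsilon(P+\sigma A)$.

**Conclusion.** Combining this with (11) and Lemma 3(a), we obtain
$$
(1-\varepsilon)E+q(x_0)\beta A\le\sigma\gamma m\int u\Psi|\nabla\phi|+\varepsilon\sigma A. \tag{12}
$$
For a unit vector $e$,
$$
\Delta(Re)\ge\int u(x)\big(\Psi(x)-\Psi(x-Re)\big)\,dx=Rm\int u\Psi\,\big(e\cdot\nabla\psi+o(1)\big).
$$
Insert this into Lemma 3(b), and divide (12) by $\sigma\gamma mA$. Since $\beta/(\sigma\gamma m)\to b$ and $u\Psi/A$ concentrates at $x_0$, the limit is
$$
e\cdot\nabla\psi(x_0)+b\,q(x_0)\le|\nabla\phi(x_0)|.
$$
Maximizing over $e$ proves the lemma. ∎

A unit vector $e$ is an *exterior normal* to $F$ at $x_0\in F$ if, for some $r>0$, the open ball with center $x_0+re$ and radius $r$ misses $F$.

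**Lemma 6 (invariance).**

*(a) $|\nabla V|\ge b$ on $F\cap\Omega$.*

*(b) If $e$ is an exterior normal to $F$ at $x_0$, then $e\cdot\nabla V(x_0)+b\,q(x_0)\le0$.*

*(c) Let $Y$ be a smooth vector field with $|Y-\nabla V|\le b$. A trajectory of $Y$ that starts in $F\cap\Omega$ stays in $F$ as long as it stays in $\Omega$. If $b=0$, every trajectory of $\nabla V$ that starts in $F$ stays in $F$.*

*Proof.* For (a), take $\psi=0$ in Lemma 5. For (b), take $\psi=-\frac\Lambda{2r}|x-x_0-re|^2$. This gives $\Lambda+bq(x_0)\le|\Lambda e-\nabla V(x_0)|$, and we let $\Lambda\to\infty$.

Part (c) is Bony's argument [18]. Consider a compact piece of trajectory in $\Omega$, and let $r(t)=\operatorname{dist}(x(t),F)$. When $r(t)$ is small and positive, a nearest point $x_0\in F$ lies in $\Omega$, and $e=(x(t)-x_0)/r(t)$ is an exterior normal there. By (b), $e\cdot Y(x_0)\le0$. The upper right derivative of $r$ is thus at most $e\cdot Y(x(t))\le Cr(t)$. Gronwall's inequality gives $r\equiv0$. When $b=0$ the value of $q$ is irrelevant, so the argument applies on all of $\mathbb R^d$. ∎

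### 3.4 Proofs of the main results

*Proof of Theorem 3.* The set $F$ is closed and, by Lemma 6(c), invariant under gradient ascent. If it meets a basin, it contains the mode. The same holds with the classes exchanged. So for every mode $z$,
$$
z\in G_c\ \Longrightarrow\ \text{the basin of }z\text{ is contained in }G_c. \tag{13}
$$

(b) For $\tau$ slightly below $V(z)$, the component $U$ of $\{V>\tau\}$ containing $z$ lies inside $S$ or inside its complement. Since $\ell\to\infty$, a small closed ball about $z$ almost surely contains a labeled point for all large $n$. Lemma 4 gives $z\in G_{1_S(z)}$, and (13) applies.

(a) We show that $z\in G_{c(z)}$ by induction in decreasing order of $\tau(z)$.

Suppose first that $X_j\in\partial\mathcal C$. Then $\tau(z)$ is a regular value. For $\tau$ slightly smaller, the component of $\{V>\tau\}$ containing $z$ has $X_j$ as its only labeled point. Lemma 4 applies to this component.

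Suppose next that $\mathcal C$ meets $\mathcal C'$ at a saddle $s$. By induction and (13), the basin of $z'$ lies in $G_c$, where $c=c(z')$.

All points of $\overline{\mathcal C'}\setminus\{s\}$ close enough to $s$ belong to this basin. Indeed, their trajectories enter $\mathcal C'$ and leave a fixed small ball about $s$. As the starting point tends to $s$, the exit point approaches the unstable manifold of $s$, on its branch in $\mathcal C'$. That branch lies in the basin of $z'$, which is open.

Let $O$ be the open $r$-neighborhood of $\overline{\mathcal C}$. For small $r$ it contains no labeled point. The set $\overline{\mathcal C}$ touches the rest of $\{V\ge\tau(z)\}$ only at $s$. So for small $r$, the set $\partial O\cap\{V\ge\tau(z)\}$ lies in the basin of $z'$. By compactness, so does $\partial O\cap\{V\ge\tau\}$ for some $\tau<\tau(z)$.

Let $U$ be the component of $O\cap\{V>\tau\}$ containing $\overline{\mathcal C}$. Then $\partial U\cap\{V>\tau\}\subset G_c$. Also $U$ meets $G_c$, because it contains a neighborhood of $s$. Lemma 4 gives $z\in G_c$. ∎

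*Proof of Theorem 4.* We first prove the following claim.

> If $x\in\Omega$ and $|\nu\cdot\nabla V|<b$ on the compact set $\Sigma=\partial S\cap\{V\ge V(x)\}$, where $b>0$, then $x\in G_0$.

Choose $b'\in(0,b)$ with $|\nu\cdot\nabla V|<b'$ on $\Sigma$. Let $\tilde\nu$ be a smooth field with $|\tilde\nu|\le1$ that equals $\nu$ on $\Sigma$, and put $Y=\nabla V+b'\tilde\nu$.

Suppose that $x\in F$, and follow $Y$ from $x$. While the trajectory is in $\Omega$, it stays in $F$ by Lemma 6(c). By Lemma 6(a), it then satisfies
$$
\tfrac d{dt}V\ge|\nabla V|\,(|\nabla V|-b')\ge b(b-b')>0 .
$$
It therefore stays in the compact set $\{V\ge V(x)\}$ and could leave $\Omega$ only through $\Sigma$. But $Y\cdot\nu>0$ on $\Sigma$, so it never leaves. Then $V$ grows without bound, a contradiction. This proves the claim.

(a) If $b>\kappa(S)$, the claim gives $\Omega\subset G_0$. Exchanging the classes gives $\operatorname{int}S\subset G_1$.

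(b) We use a second observation.

> If $x_0\in\partial S$, $\nu\cdot\nabla V(x_0)>b$, and all points of $\Omega$ near $x_0$ lie in $G_0$, then $x_0\in G_0$.

Otherwise $\nu$ would be an exterior normal to $F$ at $x_0$, contradicting Lemma 6(b). When $x_0\in G_0$, the open set $G_0$ contains a ball inside $S$.

If $b<\kappa(S)$, then after possibly exchanging the classes, some $x_0\in\partial S$ has $\nu\cdot\nabla V(x_0)>b$. If $S$ were learned, the observation would make $G_0$ and $G_1$ intersect. So $S$ is not learned.

For the last assertion, define
$$
H(t)=\max\{V(x):x\in\partial S,\ |\nu\cdot\nabla V(x)|\ge t\},\qquad0<t<\kappa(S).
$$
This function is monotone. The exceptional set consists of $0$ and the discontinuities of $H$.

Let $b$ be a continuity point. There are points $x_k\in\partial S$ with $|\nu\cdot\nabla V(x_k)|>b$ and $V(x_k)\to H(b)$. After passing to a subsequence and possibly exchanging the classes, $x_k\to x_\infty$ and $\nu\cdot\nabla V(x_k)>b$.

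The claim gives $\Omega\cap\{V>H(b)\}\subset G_0$. At $x_\infty$ we have $V=H(b)$ and $\nu\cdot\nabla V\ge b>0$. So the gradient trajectory from any point of $\Omega$ close to $x_\infty$ reaches $\{V>H(b)\}$ without leaving $\Omega$. By Lemma 6(c), all these points lie in $G_0$.

For large $k$, the observation now applies at $x_k$. Hence $G_0$ contains a closed ball inside $S$, and every unlabeled point of that ball is eventually misclassified. ∎

*Proof of Corollary 1.* The component that defines $\pi_z$ is invariant under gradient ascent, so it lies in the basin of $z$. If it contains a labeled point, Lemma 4 and (13) give that basin its true class. A union bound over the modes completes the proof. ∎

*Proof of Corollary 2.* Divide the weights by $n^m$. On compact sets, $\mathbf D_{ii}/n=p(X_i)(1+O(\varepsilon))$, and everywhere $\mathbf D_{ii}/n\le\sigma^{-d}$. So the Laplacian of the rescaled weights satisfies Lemma 1 in place of $\mathbf L^m$, with $J=K$. The later arguments use only Lemma 1, (2)–(4), and the facts that $a$ increases on $[0,\infty)$ and $a(m)\ge1/2$. All of these hold for $a(t)=1-e^{-t^2/2}$, with $\gamma=1/\sqrt{2\pi}$. ∎

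## 4. Examples

We evaluate the threshold directly in two cases. These are limiting values, and we make no claim about their accuracy at moderate $n$.

For the standard Gaussian and $S=\{x_1<t\}$, we have $\kappa(S)=|t|$, while $\sup_{\partial S}p$ is proportional to $e^{-t^2/2}$. The number of labels required increases as the boundary moves into lower density.

Next take the planar mixture used in [1]. Its means are $(\mu_k,0)$ with $\mu_k=-2,0,2$, its variances are $s_k^2=0.64,0.25,0.16$, and its weights are $0.5,0.2,0.3$. If $r_k(x)$ is the posterior weight of component $k$, then
$$
\partial_1V(x)=\sum_kr_k(x)\,\frac{\mu_k-x_1}{s_k^2}.
$$

- The line $x_1=1$ runs through a valley, with $\sup p\approx0.03$. Since $r_1\to1$ as $|x_2|\to\infty$, it has $\kappa\ge3/0.64>4.6$.
- The line $x_1=-2$ runs over the left peak, with $\sup p\approx0.12$. On it, $r_2\le1.024\,e^{-8}$ and $r_3\le2.4\,e^{-50}$, so $\kappa<0.003$.

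The threshold for the valley line is thus more than $1500$ times that for the line over the peak.

## 5. Summary

We identified the large sample limit of the labeling that minimizes the bandwidth estimate. With $o(N)$ labels it is constant on the mean-shift clusters of the density. A smooth class $S$ is learned at the threshold $\kappa(S)N$, which depends on how steeply the log-density crosses its boundary.

We have not treated the borderline case $b=\kappa(S)$, the case $b=\infty$, or rates of convergence. We also do not know whether the countable exception in Theorem 4(b) can be removed. The label complexity conjectured in [2] concerns exact linear reconstruction of the indicator, which is a different task from the one solved here.
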